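# Minimal Frustration for Synergy in Ising Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive computations on small all-to-all Ising models with ±1 couplings found negative O-information only when more than half of the triangles were antibalanced. We show that this majority rule fails in large systems, and we find what replaces it. For $N$ spins with all-to-all ±1 couplings and no external field, the least fraction of antibalanced triangles compatible with synergy-dominance tends to $7/16$ as $N\to\infty$. If a fraction at most $f\in[7/16,1/2]$ is allowed, the largest attainable synergy tends to $1-2(1-2f)^{1/3}$ bits per spin. The bounds hold uniformly in the temperature. Networks built from equiangular lines attain them asymptotically whenever the inverse temperature satisfies $\beta\gg N^{-1/2}$. For $\beta\ll N^{-1/2}$, we prove that the majority rule is asymptotically correct.

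---

*Introduction.*—Pairwise interactions can produce synergy, and frustration is known to help. Matsuda [1] observed this for three spins. Caprioglio, Mediano and Berthouze [2] developed the link using the O-information $\Omega$ [3] and structural balance. For weakly correlated Gaussian systems, they showed that the leading term of $\Omega$ is a signed count of triangles. They then enumerated the complete ±1 Ising networks on $N=5,7,9$ spins at three temperatures. In every synergy-dominated case, more than half of the triangles were antibalanced (see the Ising section of their Supplemental Material). We call this the *majority rule*.

Later work has surveyed three-spin Ising models, proved $\Omega\ge0$ for tree-structured models [4], and shown how adaptive couplings can generate synergy [5]. These results do not say how much frustration a large network needs, or how much synergy a given amount can support.

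Here we answer both questions for large complete ±1 networks in zero field. The critical fraction of antibalanced triangles is $7/16$, and we obtain the exact trade-off between frustration and synergy from $7/16$ to $1/2$. The triangle criterion of Ref. [2] thus survives at every temperature, but with a different threshold.

The constant has a simple origin. We prove that, when $\beta N\to\infty$, a relative excess $\tau$ of balanced triangles costs at least $\tau^{1/3}$ bits of entropy per spin. Synergy-dominance requires the system to keep more than half a bit per spin. Hence $\tau\le1/8$, and the antibalanced fraction $(1-\tau)/2$ is at least $7/16$.

*Notation and preliminaries.*—Let $J$ be a symmetric $N\times N$ matrix with $J_{ii}=0$ and $|J_{ij}|\le1$. We call $J$ a *complete signed network* if $J_{ij}=\pm1$ for all $i\ne j$. For $0<\beta<\infty$, the spins $\mathbf X\in\{\pm1\}^N$ have law

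$$p(x)\propto\exp\big(\tfrac\beta2x^{\mathsf T}Jx\big). \tag{1}$$

A triangle is *antibalanced* if $J_{ij}J_{jk}J_{ik}<0$. Positive couplings favour alignment, so these are the frustrated triangles. The balance-energy [2, 6] is

$$U=-\binom N3^{-1}\sum_{i<j<k}J_{ij}J_{jk}J_{ik}=-\frac{\operatorname{tr}J^3}{N(N-1)(N-2)}.$$

A complete signed network in which a fraction $f$ of the triangles is antibalanced has $U=2f-1$.

Entropies are in nats, except for the binary entropy function $H_2$, which is in bits. The total correlation and dual total correlation are

$$TC=\sum_iH(X_i)-H(\mathbf X),\qquad DTC=H(\mathbf X)-\sum_iH(X_i|\mathbf X_{-i}),$$

and $\Omega=TC-DTC$. The system is *synergy-dominated* if $\Omega<0$. We call $-\Omega/(N\ln2)$ its *synergy per spin*. Spin-flip symmetry gives $H(X_i)=\ln2$, so

$$\Omega=2\,TC-\sum_iI(X_i;\mathbf X_{-i})\ \ge\ 2\,TC-N\ln2. \tag{2}$$

*The entropic cost of balance.*—Our main tool turns a count of triangles into a bound on entropy.

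*Proposition 1*—Along any sequence of systems (1) with $N\to\infty$, $\beta N\to\infty$ and $U\to-\tau\le0$,

$$\liminf\frac{TC}{N\ln2}\ge\tau^{1/3}.$$

The proof is in the Supplemental Material (SM), Sec. I. It decomposes the Gibbs measure into states whose magnetizations nearly maximize $x^{\mathsf T}Jx$. Each magnetization is then compared with trial vectors made from the rows of $J$. As in the Kruskal–Katona bound on triangles, a single clique is extremal. Here the couplings are signed, and the constraint is on entropy rather than on the number of edges.

*High-temperature systems.*—When $\beta N$ is bounded, $\Omega$ can be of order one or smaller, so entropy densities do not determine its sign. We use two further estimates, proved in SM Sec. II.

*Proposition 2*—(i) Every system (1) satisfies $DTC\le N(w+\frac32w^{2/3})$, where $w=\beta\sqrt N$. (ii) Along any sequence with $N\to\infty$, $\beta N$ bounded and $U\to-\tau<0$, we eventually have $\Omega>0$.

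Together with Proposition 1, these give an asymptotic majority rule at high temperature.

*Theorem 1*—For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that every system (1) with $N\ge N_0$, $\beta\le c/\sqrt N$ and $U\le-\varepsilon$ has $\Omega>0$.

If not, there is a sequence with $N\to\infty$, $\beta\sqrt N\to0$, $U\to-\tau<0$ and $\Omega\le0$. By Proposition 2(ii), $\beta N$ has no bounded subsequence. Proposition 1 then makes $TC$ of order $N$, while Proposition 2(i) gives $DTC=o(N)$. So $\Omega>0$ eventually, a contradiction. ∎

*Systems at arbitrary temperature.*—Without a restriction on $\beta$, the critical balance-energy moves from $0$ to $-1/8$.

*Theorem 2*—For every $\varepsilon>0$ there is $N_0$ such that the following hold for all systems (1) with $N\ge N_0$, at every $\beta$.

(a) If $U\le-\frac18-\varepsilon$, then $\Omega>0$.

(b) If $U\le0$, the synergy per spin is at most $\max\{0,\,1-2|U|^{1/3}\}+\varepsilon$.

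To prove this, take a sequence of counterexamples with $N\to\infty$. Pass to a subsequence on which $U\to-\tau$ and $\beta N$ is either bounded or divergent. In the bounded case, Proposition 2(ii) gives (a), and $\Omega\ge-DTC=-o(N)$ gives (b). In the divergent case, Proposition 1 and Eq. (2) give

$$\Omega\ge\big(2\tau^{1/3}-1-o(1)\big)N\ln2,$$

which implies both statements. ∎

*Synergy with a balanced majority.*—Theorem 2 is sharp, even for complete signed networks at any fixed temperature.

*Theorem 3*—Fix $\gamma\in(0,1/2)$ and any sequence $\beta_N$ with $\beta_N\sqrt N\to\infty$. There are complete signed networks $J_N$ such that, at inverse temperature $\beta_N$,

$$U\to-\gamma^3,\qquad -\frac{\Omega}{N\ln2}\to1-2\gamma.$$

The network has two blocks (SM Sec. III). A ferromagnetic clique of about $\gamma N$ spins supplies the excess of balanced triangles, and contributes one bit of redundancy per spin. The other spins must each contribute one bit of synergy. An antiferromagnetic clique would do this, but its antibalanced triangles would outweigh the excess.

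We instead use the negative Gram matrix of a large set of equiangular lines [7, 8], a coupling of anti-Hopfield type [9]. Asymptotically only half of its triangles are antibalanced. It imposes $o(N)$ linear constraints, which cost little entropy but allow almost every spin to be recovered from the others.

Theorems 2 and 3 combine as follows.

*Corollary*—Consider complete signed networks in zero field, as $N\to\infty$.

(a) The least fraction of antibalanced triangles in a synergy-dominated network tends to $7/16$. This holds both for any fixed $\beta>0$ and when $\beta$ is optimized.

(b) Fix $f\in[7/16,1/2]$. The supremum of the synergy per spin, over all $\beta$ and all networks with antibalanced fraction at most $f$, tends to

$$1-2(1-2f)^{1/3}. \tag{3}$$

Theorem 2 gives one direction of each statement. For the other direction of (a), let $\gamma\uparrow1/2$ in Theorem 3. For (b) with $f>7/16$, let $\gamma\downarrow(1-2f)^{1/3}$. At $f=7/16$, the value $0$ is approached as $\beta\to0$. ∎

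*Conclusion.*—The majority rule observed in Ref. [2] extends asymptotically to large networks when $\beta\ll N^{-1/2}$, and fails when $\beta\gg N^{-1/2}$. In the second regime, one half is already enough frustration to approach one bit of synergy per spin, the limit for any binary system [3].

Our results are asymptotic and do not conflict with the enumeration for $N\le9$. We have not determined the smallest network that violates the rule, or the threshold inside the window $\beta\asymp N^{-1/2}$. The zero-field assumption is essential, since strong fields can freeze every spin outside a single frustrated triangle.

---

# Supplemental Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## I. Derivation of the entropic cost of balance

### A. Noisy observations

We decompose the Gibbs measure by observing it through Gaussian noise. This device comes from work on mean-field approximation [10, 11].

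Let $Z$ be a random vector in the span of orthonormal vectors $e_k$, and let $\xi$ be an independent standard Gaussian on that span. The Gaussian maximum-entropy bound and $\frac12\ln(1+u^2)\le|u|$ give

$$I(Z;Z+\eta\xi)\le\frac1\eta\sum_k\big(\mathbb E\langle e_k,Z\rangle^2\big)^{1/2}. \tag{S1}$$

If $Z=M\mathbf X$ with $M$ symmetric, take the $e_k$ to be eigenvectors of $M$. By Cauchy–Schwarz, the sum in (S1) is then at most $\|M\|_F\sqrt N$.

### B. A triangle inequality for near-maximizers

Let $E_*=\max_{x\in\{\pm1\}^N}x^{\mathsf T}Jx$. Since $J$ has zero diagonal, $E_*$ is also the maximum over $[-1,1]^N$. Put $\iota(u)=1-H_2(\frac{1+u}2)$. Pinsker's inequality gives $\iota(u)\ge u^2/(2\ln2)\ge u^2/3$.

*Lemma 1*—Let $0<\eta<1$, and let $m\in[-1,1]^N$ satisfy $m^{\mathsf T}Jm\ge E_*-\eta^3N^2$. Then

$$\frac1N\sum_i\iota(m_i)\ge\Big(\frac{\operatorname{tr}J^3}{N^3}-13\eta\Big)_+^{1/3}-H_2(\eta/2).$$

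*Proof*—Changing the signs of coordinates in both $m$ and $J$ preserves the statement, so assume $m\ge0$. Let $B=\{i:m_i>1-\eta\}$ and $b=|B|$, and let $F$ be the complement of $B$. With blocks ordered as $(B,F)$, write

$$J=\begin{pmatrix}T&C\\C^{\mathsf T}&K\end{pmatrix},\qquad \mu=m_F,\qquad g=C^{\mathsf T}\mathbf 1.$$

If $y\in[-1,1]^N$ is supported on $F$, both $m+\eta y$ and $m-\eta y$ lie in the cube. Hence

$$2\eta|y^{\mathsf T}Jm|+\eta^2y^{\mathsf T}Jy\le\eta^3N^2.$$

Since also $y^{\mathsf T}Jy\ge-N^2$, we obtain

$$y^{\mathsf T}Ky\le\eta N^2\ \text{ for all }y\in[-1,1]^F,\qquad \|(Jm)_F\|_1\le\eta N^2.$$

Applying the first bound to the rows of $K$ and of $C$ gives

$$\operatorname{tr}K^3\le\eta N^3,\qquad\operatorname{tr}(CKC^{\mathsf T})\le\eta N^3. \tag{S2}$$

Now round $m$ to $\tilde m=(\mathbf 1,\mu)$. Each coordinate moves by at most $\eta$, so

$$E_*\le\tilde m^{\mathsf T}J\tilde m+3\eta N^2,\qquad\|g+K\mu\|_1=\|(J\tilde m)_F\|_1\le2\eta N^2.$$

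As $\tilde m^{\mathsf T}J\tilde m=\mathbf 1^{\mathsf T}T\mathbf 1+g^{\mathsf T}\mu+\mu^{\mathsf T}(g+K\mu)$, it follows that

$$E_*\le\mathbf 1^{\mathsf T}T\mathbf 1+g^{\mathsf T}\mu+5\eta N^2. \tag{S3}$$

For $i\in B$, let $T_i$ and $C_i$ be the $i$th rows of $T$ and $C$. Define the trial vector

$$y^i=\big(\tfrac13\mathbf 1+\tfrac23T_i,\ C_i\big)\in[-1,1]^N.$$

Expanding the quadratic form,

$$\sum_{i\in B}(y^i)^{\mathsf T}Jy^i=\tfrac b9\mathbf 1^{\mathsf T}T\mathbf 1+\tfrac49|T\mathbf 1|^2+\tfrac49\operatorname{tr}T^3+\tfrac23|g|^2+\tfrac43\operatorname{tr}(TCC^{\mathsf T})+\operatorname{tr}(CKC^{\mathsf T}).$$

The left side is at most $bE_*$. Multiply by $9/4$ and use (S3):

$$\begin{aligned}&\operatorname{tr}T^3+3\operatorname{tr}(TCC^{\mathsf T})+\tfrac94\operatorname{tr}(CKC^{\mathsf T})\\&\qquad\le\big[2b\,\mathbf 1^{\mathsf T}T\mathbf 1-|T\mathbf 1|^2\big]+\big[\tfrac94b\,g^{\mathsf T}\mu-\tfrac32|g|^2\big]+\tfrac{45}4\eta N^3.\end{aligned}$$

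The first bracket equals $b^3-|b\mathbf 1-T\mathbf 1|^2\le b^3$. Maximizing over $g$ bounds the second by $\frac{27}{32}b^2|\mu|^2$. Moreover,

$$\operatorname{tr}J^3=\operatorname{tr}T^3+3\operatorname{tr}(TCC^{\mathsf T})+3\operatorname{tr}(CKC^{\mathsf T})+\operatorname{tr}K^3.$$

Adding the missing terms by means of (S2), we find

$$\operatorname{tr}J^3\le b^3+b^2|\mu|^2+13\eta N^3\le\big(b+\tfrac13|\mu|^2\big)^3+13\eta N^3.$$

Finally, $\iota(m_i)\ge1-H_2(\eta/2)$ on $B$ and $\iota(m_i)\ge m_i^2/3$ on $F$. So $\sum_i\iota(m_i)\ge b+\frac13|\mu|^2-NH_2(\eta/2)$, and the lemma follows. ∎

### C. Proof of Proposition 1

Let $Y=J\mathbf X/N+N^{-1/4}\xi$, with $\xi$ standard Gaussian in $\mathbb R^N$, and let $m=\mathbb E[\mathbf X|Y]$. By (S1), $I(\mathbf X;Y)\le N^{3/4}$. Since $H(\mathbf X)\le I(\mathbf X;Y)+\sum_iH(X_i|Y)$,

$$TC\ge\ln2\;\mathbb E\sum_i\iota(m_i)-N^{3/4}. \tag{S4}$$

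The vector $\mathbf X-m$ is orthogonal to functions of $Y$, and $\mathbb E|\mathbf X-m|^2\le N$. Therefore

$$\mathbb E[\mathbf X^{\mathsf T}J\mathbf X-m^{\mathsf T}Jm]=\mathbb E[(\mathbf X-m)^{\mathsf T}J\mathbf X]=-N^{3/4}\,\mathbb E[(\mathbf X-m)^{\mathsf T}\xi]\le N^{7/4}.$$

The logarithm of the partition function equals $H(\mathbf X)+\frac\beta2\mathbb E\,\mathbf X^{\mathsf T}J\mathbf X$ and is at least $\frac\beta2E_*$. Hence

$$\mathbb E[E_*-m^{\mathsf T}Jm]\le\frac{2N\ln2}\beta+N^{7/4}=o(N^2).$$

The variable $E_*-m^{\mathsf T}Jm$ is nonnegative. For fixed $\eta$, Markov's inequality shows that $m$ satisfies the hypothesis of Lemma 1 with probability tending to one. Insert the lemma into (S4), use $\iota\ge0$ on the remaining event, and let $N\to\infty$ and then $\eta\to0$. ∎

## II. Derivation of the high-temperature estimates

Put $A=\beta J$ and $\theta=\beta N$, so that $\|A\|_F\le\theta$. Let $a_k$ and $e_k$ be the eigenvalues and orthonormal eigenvectors of $A$. For an index set $R$, write $A_R=\sum_{k\in R}a_ke_ke_k^{\mathsf T}$.

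The local fields $h=A\mathbf X$ satisfy $|h_i|\le\theta$ and $\mathbb E[X_i|\mathbf X_{-i}]=\tanh h_i$. Thus $\zeta_i=X_i-\tanh h_i$ is orthogonal to every function of $\mathbf X_{-i}$ (Callen's identity), and

$$\mathbb E\zeta_iX_i=\mathbb E\zeta_i^2=1-\mathbb E\tanh^2h_i\in[0,1].$$

### A. Bound on the dual total correlation

Austin [12] showed that Gibbs measures of low complexity have small $DTC$. We need a version that remains useful when all the information quantities are $o(N)$.

*Lemma 2*—Let $s_k=\mathbb E\langle e_k,h\rangle^2$. For every index set $R$ and every $\eta>0$,

$$DTC\le\sum_{k\in R}\Big(|a_k|+\frac{\sqrt{s_k}}\eta+\frac{\eta^2}2\Big)+\frac12\sum_{k\notin R}s_k.$$

*Proof*—Let $Y=A_R\mathbf X+\eta\xi$, with $\xi$ standard Gaussian on the span of $\{e_k\}_{k\in R}$. Then

$$DTC\le I(\mathbf X;Y)+\sum_i\big[H(X_i|Y)-H(X_i|\mathbf X_{-i})\big].$$

By (S1), the first term is at most $\sum_{k\in R}\sqrt{s_k}/\eta$.

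Cross-entropy bounds entropy, so $H(X_i|Y)\le\mathbb E[\ln(2\cosh Y_i)-X_iY_i]$. The same expression with $h_i$ in place of $Y_i$ equals $H(X_i|\mathbf X_{-i})$. Since $(\ln\cosh)''\le1$, the $i$th bracket is at most

$$-\mathbb E[\zeta_i(Y_i-h_i)]+\tfrac12\mathbb E(Y_i-h_i)^2.$$

The first term here equals $-(A_R)_{ii}\,\mathbb E\zeta_iX_i$, and these terms sum to at most $\sum_{k\in R}|a_k|$. The second terms sum to $\frac12(\eta^2|R|+\sum_{k\notin R}s_k)$. ∎

*Proof of Proposition 2(i)*—Let $R$ contain all indices. Both $\sum_k|a_k|$ and $\sum_k\sqrt{s_k}$ are at most $\theta\sqrt N=wN$. Choose $\eta=w^{1/3}$. ∎

### B. The subcritical energy

Let $\mathbb E_t$ denote expectation when $A$ is replaced by $tA$, so that $\mathbb E_0$ is the uniform average. Put $u(t)=\mathbb E_t\,\mathbf X^{\mathsf T}A\mathbf X$. This function is nondecreasing, because its derivative is half a variance.

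*Lemma 3*—Suppose $\theta\le\theta_0$, $0\le t\le1$ and $t\max_ka_k\le1-\delta$, where $0<\delta<1$. Then

$$u(t)=\sum_k\frac{ta_k^2}{1-ta_k}+O(\theta^4/N),$$

with a constant depending only on $\theta_0$ and $\delta$.

*Proof*—Choose $q>1$ with $q^2(1-\delta)<1$, and let $q'$ be its conjugate exponent. We first show that

$$\mathbb E_0\,e^{qt\mathbf X^{\mathsf T}A\mathbf X/2}=O(1). \tag{S5}$$

Let $R=\{k:|a_k|>\rho\}$ and $A'=A-A_R$. Then

$$|R|\le\theta_0^2/\rho^2,\qquad\|A'\|\le\rho,\qquad|\operatorname{tr}A'|=|\operatorname{tr}A_R|\le\theta_0^2/\rho.$$

By Hölder's inequality, it suffices to bound $\mathbb E_0e^{q^2t\mathbf X^{\mathsf T}A_R\mathbf X/2}$ and $\mathbb E_0e^{qq't\mathbf X^{\mathsf T}A'\mathbf X/2}$.

For the first, discard the negative eigenvalues. Gaussian linearization and $\cosh v\le e^{v^2/2}$ then give the bound $(1-q^2(1-\delta))^{-|R|/2}$.

For the second, use the Hanson–Wright inequality [13]. For independent uniform signs and a universal $c_0>0$, it states that

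$$\Pr\big(|\mathbf X^{\mathsf T}A'\mathbf X-\operatorname{tr}A'|>v\big)\le2\exp\Big[-c_0\min\Big(\frac{v^2}{\|A'\|_F^2},\frac v{\|A'\|}\Big)\Big].$$

With $\rho=c_0/(qq')$, the required exponential moment is bounded. This proves (S5).

Jensen's inequality gives $\mathbb E_0e^{t\mathbf X^{\mathsf T}A\mathbf X/2}\ge1$. By (S5), the Gibbs density relative to the uniform law is therefore bounded in $L^q$. The inequalities of Hölder and Khintchine now give

$$\mathbb E_t(A\mathbf X)_i^2=O(\theta^2/N),\qquad\mathbb E_t(A\mathbf X)_i^6=O(\theta^6/N^3). \tag{S6}$$

For the rest of this proof, put $h=tA\mathbf X$ and $r_i=\tanh h_i-h_i$. Let $\Sigma=\mathbb E_t\mathbf X\mathbf X^{\mathsf T}$ and $D=\operatorname{diag}(\mathbb E_t\tanh^2h_i)$. Callen's identity reads

$$(\mathbb I-tA)\Sigma=\mathbb I-D+\mathbb E_t[r\mathbf X^{\mathsf T}].$$

Let $M=(\mathbb I-tA)^{-1}$, so that $\|M\|\le1/\delta$ and $AM=A+tA^2M$. Because $A$ has zero diagonal,

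$$u(t)=\operatorname{tr}(A\Sigma)=t\operatorname{tr}(A^2M)-t\operatorname{tr}(A^2MD)+\mathbb E_t[(A\mathbf X)^{\mathsf T}Mr].$$

The first term is the stated sum. By (S6), the second is $O(\theta^4/N)$. Since $|r_i|\le|h_i|^3/3$, (S6) also gives $\mathbb E_t|r|^2=O(\theta^6/N^2)$ and $\mathbb E_t|A\mathbf X|^2=O(\theta^2)$. The third term is thus $O(\theta^4/N)$ by Cauchy–Schwarz. ∎

### C. Proof of Proposition 2(ii)

Let $\theta\le\theta_0$. It suffices to treat subsequences on which $\max_ka_k$ converges, say to $a$. We use

$$I(X_i;\mathbf X_{-i})=\mathbb E[h_i\tanh h_i-\ln\cosh h_i],\qquad u(1)=\sum_i\mathbb E[h_i\tanh h_i]. \tag{S7}$$

*Case $a<1$.* We have

$$TC=\tfrac12u(1)-\ln\mathbb E_0e^{\mathbf X^{\mathsf T}A\mathbf X/2}=\tfrac12u(1)-\tfrac12\int_0^1u(t)\,dt.$$

Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh v\ge\frac12v\tanh v$. From Eqs. (2) and (S7),

$$\Omega=\sum_i\mathbb E\ln\cosh h_i-\int_0^1u(t)\,dt\ \ge\ \int_0^1[tu(1)-u(t)]\,dt.$$

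Lemma 3 applies uniformly in $t\in[0,1]$. Hence

$$\Omega\ge\sum_k\int_0^1\frac{t(1-t)\,a_k^3}{(1-a_k)(1-ta_k)}\,dt-O(\theta^4/N)\ \ge\ \tfrac16\operatorname{tr}A^3-O(\theta^4/N).$$

The last step holds because the denominator lies in $(0,1]$ when $a_k\ge0$ and is at least one when $a_k<0$. Since $\operatorname{tr}A^3=(\tau+o(1))\theta^3$ and $\theta\le\theta_0$, we eventually have $\Omega>0$.

*Case $a\ge1$.* Fix $\delta\in(0,1)$ and apply Lemma 3 at $t=(1-\delta)/\max_ka_k$, which is eventually below one. Every term in the sum is nonnegative, so

$$u(1)\ge u(t)\ge(1-\delta)/\delta-o(1).$$

As $\delta$ is arbitrary, $\Lambda:=\mathbb E|h|^2\ge u(1)\to\infty$.

Now $v\tanh v-\ln\cosh v=\int_0^vs\operatorname{sech}^2s\,ds$ and $|h_i|\le\theta_0$. So (S7) yields

$$TC+DTC=\sum_iI(X_i;\mathbf X_{-i})\ge c_1\Lambda,\qquad c_1=\tfrac12\operatorname{sech}^2\theta_0.$$

It remains to bound $DTC$. For $i\ne j$, the variable $\zeta_j$ differs by at most $\beta$ from $X_j-\tanh(h_j-A_{ji}X_i)$, which is a function of $\mathbf X_{-i}$. Hence $|\mathbb E\zeta_i\zeta_j|\le\beta$ and $\|\mathbb E\zeta\zeta^{\mathsf T}\|\le1+\theta_0$.

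Take $R=\{k:|a_k|>\rho\}$ with $\rho^2=c_1/4$, so that $|R|=O(1)$. Writing $\mathbf X=\tanh h+\zeta$,

$$\sum_{k\notin R}s_k=\mathbb E|(A-A_R)\mathbf X|^2\le2\rho^2\Lambda+2\theta_0^2(1+\theta_0).$$

Lemma 2 with $\eta=1$ gives $DTC\le\frac14c_1\Lambda+O(1+\sqrt\Lambda)$. Therefore

$$\Omega=(TC+DTC)-2\,DTC\ge\tfrac12c_1\Lambda-O(1+\sqrt\Lambda)\to\infty.\qquad∎$$

## III. Step-by-step proof of Theorem 3

Throughout, $N$ is large. Split the spins into a set $B$ of even size $b=\gamma N+O(1)$ and a set $F$ of size $n=N-b$. Put

$$\omega=\min\{\beta,1\}\sqrt N\to\infty,$$

and let $d$ be the power of $4$ with $2N/\omega\le d<8N/\omega$. Then

$$d\ge2\sqrt N,\qquad d\ln\omega=o(N),\qquad\beta\sqrt d\ge\sqrt\omega. \tag{S8}$$

### A. Couplings inside the blocks

When $d\ge4$ is a power of $4$, $\mathbb R^d$ contains $d/2+1$ mutually unbiased bases [14]. These are orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$. Rescale all the vectors by $d^{1/4}$.

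Let the $d\times n$ matrix $V$ have as columns $n$ distinct vectors $v_i$ from $\lceil n/d\rceil$ of the bases. From $\lceil b/(2d)\rceil$ other bases take $b/2$ distinct vectors. Let the $d\times b$ matrix $W$ have as columns these vectors and their negatives, grouped in opposite pairs. There are enough bases, since $N/d+2\le d/4+2\le d/2+1$. By construction,

$$\|V\|^2,\ \|W\|^2=O(N/\sqrt d)=o(N). \tag{S9}$$

For $i,j\in F$, let $Q_{ij}=1$ if $v_i$ and $v_j$ belong to the same basis, and $Q_{ij}=0$ otherwise. Set

$$G=V^{\mathsf T}V+Q.$$

Up to scale, this is the equiangular Gram matrix used in Theorem 2.5 of Ref. [8], which extends Ref. [7]. It is positive semidefinite, with rank at most $2d$ and norm at most $\|V\|^2+d=o(N)$. Its off-diagonal entries are $\pm1$, and its diagonal entries equal the odd integer $\sqrt d+1$. Define

$$J_{FF}=(\sqrt d+1)\mathbb I-G,\qquad J_{BB}=\mathbf 1\mathbf 1^{\mathsf T}-\mathbb I.$$

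### B. A large family of nearly degenerate states

Let $L^2=2n(\sqrt d+1)\le2N^{3/2}$. By Markov's inequality, at least half of the vectors $x\in\{\pm1\}^F$ satisfy $x^{\mathsf T}Gx\le L^2$. Their images $G^{1/2}x$ lie in a ball of radius $L$ and dimension at most $2d$. This ball can be covered by $(3\omega^2)^{2d}$ balls of radius $L/\omega^2$.

The most populated small ball gives a family $\mathcal C$ of these vectors with

$$\ln|\mathcal C|\ge n\ln2-O(d\ln\omega). \tag{S10}$$

Fix $x^0\in\mathcal C$. For $x\in\mathcal C$ and $z=x-x^0$, we have $z^{\mathsf T}Gz\le8N^{3/2}\omega^{-4}$. It follows that

$$\beta\,z^{\mathsf T}Gz\le d. \tag{S11}$$

Indeed, if $\beta\le1$, the left side is at most $8N\omega^{-3}\le d$. If $\beta>1$, then $z^{\mathsf T}Gz$ is a nonnegative integer no larger than $8N^{-1/2}$, so it vanishes.

### C. Couplings between the blocks

We choose these so that the aligned clique pins $F$ near $\mathcal C$. Let $\kappa\in\{0,1\}$ be the parity of $n$, and put

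$$g=Gx^0+\kappa\mathbf 1.$$

Every entry of $G$ is odd, so every $g_i$ is even. By Cauchy–Schwarz, $|g_i|\le L\sqrt{G_{ii}}+1=O(\sqrt{dN})=o(N)$.

Start from the $\pm1$ matrix $C^0=W^{\mathsf T}V$. Each of its columns has one $+1$ and one $-1$ in each of the $b/2$ pairs of rows. In column $i$, select $|g_i|/2$ pairs and flip in each the entry whose sign is opposite to that of $g_i$. Select the pairs cyclically, each column continuing where the previous one stopped.

The result is a $\pm1$ matrix $C$ with $C^{\mathsf T}\mathbf 1=g$. Each pair is used at most $\lceil\sum_i|g_i|/b\rceil=o(N)$ times. So all absolute row and column sums of $C-C^0$ are $o(N)$, and $\|C-C^0\|=o(N)$. Setting $J_{BF}=C$ completes the signed network.

### D. Triangle count

Let $P=\mathbf 1_B\mathbf 1_B^{\mathsf T}$. The norm bounds above give $\|J-P\|=o(N)$. Both $J$ and $P$ have Frobenius norm at most $N$, so

$$|\operatorname{tr}J^3-b^3|\le3N^2\|J-P\|=o(N^3).$$

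Hence $U\to-\gamma^3$.

### E. Energy landscape

Let $x^*=(\mathbf 1,x^0)$ and $\Delta(x)=\frac\beta2(x^{*\mathsf T}Jx^*-x^{\mathsf T}Jx)$. Given $x$, let $s=1$ if $\sum_{i\in B}x_i\ge0$, and $s=-1$ otherwise. Put

$$z=sx_F-x^0,\qquad S=\{i\in B:sx_i=-1\},\qquad k=|S|\le b/2.$$

Since $\Delta(sx)=\Delta(x)$ and $C^{\mathsf T}\mathbf 1=g$, expansion gives

$$\Delta(x)/\beta=\big[\tfrac12z^{\mathsf T}Gz-\kappa\mathbf 1^{\mathsf T}z\big]+2k(b-k)+2\,\mathbf 1_S^{\mathsf T}C(sx_F).$$

The sum of $z$ over any one basis is an even integer, so $|\mathbf 1^{\mathsf T}z|\le\frac12z^{\mathsf T}Qz$. The bracket therefore lies between $\frac12|Vz|^2$ and $z^{\mathsf T}Gz$. In particular, (S11) shows that $\Delta\le d$ on $\{\mathbf 1\}\times\mathcal C$.

For the last term, write

$$\mathbf 1_S^{\mathsf T}C(sx_F)=\langle W\mathbf 1_S,Vz\rangle+\langle W\mathbf 1_S,Vx^0\rangle+\mathbf 1_S^{\mathsf T}(C-C^0)(sx_F).$$

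In absolute value, these three terms are at most

$$\tfrac18|Vz|^2+2k\|W\|^2,\qquad k\,d^{1/4}L,\qquad k\cdot o(N),$$

respectively. Both $\|W\|^2$ and $d^{1/4}L$ are $o(N)$, whereas $2k(b-k)\ge kb$. For large $N$, every $x$ thus satisfies

$$\Delta(x)\ge\beta\big(\tfrac14|Vz|^2+\tfrac12kb\big). \tag{S12}$$

### F. Entropies

Let $\mathcal Z=\sum_xe^{-\Delta(x)}$. Restricting the sum to $\{\mathbf 1\}\times\mathcal C$ and using (S10),

$$H(\mathbf X)=\ln\mathcal Z+\mathbb E\Delta\ \ge\ n\ln2-O(d\ln\omega)+\mathbb E\Delta. \tag{S13}$$

By (S12), and because $\beta b/\sqrt N\to\infty$,

$$\sum_xe^{-\Delta(x)/2}\le2^{n+1}(1+e^{-\beta b/4})^b\le2^{n+2}.$$

The Gibbs variational inequality then gives $H(\mathbf X)\le\frac12\mathbb E\Delta+(n+2)\ln2$. Comparing this with (S13), and recalling $\Delta\ge0$, we obtain

$$\mathbb E\Delta=O(d\ln\omega),\qquad H(\mathbf X)=n\ln2+o(N). \tag{S14}$$

We finish by showing that $\sum_iH(X_i|\mathbf X_{-i})=o(N)$.

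*Spins in $B$.* By (S12) and (S14), $\mathbb Ek/b\to0$. Hence

$$\sum_{i\in B}H(X_i|\mathbf X_{-i})\le H(\mathbf X_B)\le\big[1+bH_2(\mathbb Ek/b)\big]\ln2=o(N).$$

*Spins in $F$.* The sign $s$ depends only on $\mathbf X_B$. For $i\in F$, the variable $\langle v_i,Vz\rangle$ therefore equals $\sqrt d\,sX_i$ plus a function of $\mathbf X_{-i}$. It follows that

$$d\;\mathbb E\operatorname{Var}(X_i|\mathbf X_{-i})\le\mathbb E\langle v_i,Vz\rangle^2.$$

Summing over $i$ and using (S8), (S9), (S12) and (S14),

$$\sum_{i\in F}\mathbb E\operatorname{Var}(X_i|\mathbf X_{-i})\le\frac{\|V\|^2\,\mathbb E|Vz|^2}d=O\Big(\frac{N\ln\omega}{\beta\sqrt d}\Big)=o(N).$$

The standard bound $H_2(p)\le2\sqrt{p(1-p)}$ says that the entropy of a spin, in bits, is at most its standard deviation. By Cauchy–Schwarz, $\sum_{i\in F}H(X_i|\mathbf X_{-i})=o(N)$.

Consequently,

$$\Omega=N\ln2-2H(\mathbf X)+\sum_iH(X_i|\mathbf X_{-i})=(2\gamma-1)N\ln2+o(N).\qquad∎$$

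---

## References

[1] H. Matsuda, Phys. Rev. E **62**, 3096 (2000).

[2] E. Caprioglio, P. A. M. Mediano and L. Berthouze, *Synergistic Motifs in Gaussian Systems*, arXiv:2505.24686.

[3] F. E. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen, Phys. Rev. E **100**, 032305 (2019).

[4] A. Liardi, F. E. Rosas, D. Marinazzo, T. F. Varley, M. Gastpar and P. A. M. Mediano, *Statistical Dark Matter: Synergy is everywhere but is hard to capture*, arXiv:2610.03764.

[5] E. Caprioglio and L. Berthouze, *Heterophily as a generative mechanism for self-organized synergistic interdependencies*, arXiv:2604.11545.

[6] S. A. Marvel, S. H. Strogatz and J. M. Kleinberg, Phys. Rev. Lett. **103**, 198701 (2009).

[7] D. de Caen, Electron. J. Combin. **7**, R55 (2000).

[8] G. Greaves, J. H. Koolen, A. Munemasa and F. Szöllősi, J. Combin. Theory Ser. A **138**, 208 (2016); arXiv:1403.2155.

[9] K. Nokura, J. Phys. A **31**, 7447 (1998).

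[10] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[11] A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[12] T. Austin, Ann. Probab. **47**, 4002 (2019).

[13] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013), Theorem 1.1.

[14] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, Proc. London Math. Soc. **75**, 436 (1997).
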